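# On single-loop maximal correlation algorithms without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov (1987) showed that a symmetrized, damped version of the single-loop algorithm of Breiman and Friedman reaches the optimum from generic starting points. He assumed a compact operator and a closed sum of predictor spaces. We show that if the steps are small and a scalar rescaling is added to each, neither assumption is needed. For arbitrary closed subspaces of a separable Hilbert space, the correlation tends almost surely to the maximal correlation from any nondegenerate Gaussian start. With suitably decreasing steps, the same holds when the predictors start at zero and only the response is random. Under a finite trace condition we obtain a polynomial bound on the number of steps, with no spectral gap or condition number. For Ritov's iteration without rescaling, we keep closedness and remove compactness, apart from one exceptional spectral configuration.

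## 1. Introduction.

Let $S_0,\dots,S_k$ be closed subspaces of a real separable Hilbert space, with orthogonal projections $P_0,\dots,P_k$. The squared maximal correlation between $S_0$ and $S_1+\dots+S_k$ is

$$\sigma_0=\sup\{\|P_0u\|^2/\|u\|^2:\ 0\ne u\in S_1+\dots+S_k\}.\tag{1.1}$$

In the ACE method of Breiman and Friedman (1985), $S_0$ consists of the centered square integrable functions of a response $Y$, and $S_i$ of those of a predictor $X_i$. Their double-loop algorithm is a power iteration, each step of which needs an infinite sequence of projections. Their single-loop algorithm makes only one sweep through the predictors per step.

Ritov (1987) introduced the symmetric sweep $T=R^*R$, where $R=(I-P_k)\cdots(I-P_1)$, and studied the iteration

$$u_{n+1}=u_n+\alpha_n(I-T)\Big(\frac{P_0u_n}{\|P_0u_n\|}-u_n\Big).\tag{1.2}$$

He proved convergence to an optimum on an open dense set of starting points, under two assumptions. The first is that $P_0$ is compact on $S_1+\dots+S_k$. The second implies that this sum is closed.

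Both assumptions restrict the joint distribution. Compactness fails, for example, when a continuous response equals a predictor with probability $1/2$ and is an independent copy of it otherwise. In addition, the algorithm is ordinarily started from some $\theta\in S_0$ with all predictor transformations zero, so that the first sweep gives $u_0=(I-T)\theta$. An open dense set may contain none of these points.

We consider the iteration

$$u_{n+1}=u_n+\alpha_n(I-T)(P_0u_n-\mu_nu_n),\qquad \mu_n=\|P_0u_n\|^2/\|u_n\|^2 .\tag{1.3}$$

It also costs one sweep per step. Up to a scalar factor, it consists of replacing $u_n$ by its multiple closest to $P_0u_n/\|P_0u_n\|$ and then applying (1.2) with damping $\alpha_n\mu_n$.

Theorem 1 shows that, for small steps with divergent sum, $\mu_n\to\sigma_0$ almost surely from a nondegenerate Gaussian start, whatever the subspaces are. It covers the start $u_0=(I-T)\theta$ when the steps decrease suitably, and it gives a finite-time bound under a trace condition. Theorem 2 treats (1.2) itself for a closed sum. We prove nothing about the unsymmetrized sweep.

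The usual proof that an iteration avoids non-optimal limits uses a local analysis at an unstable fixed point; see Ritov (1987), Lee et al. (2019) and Muşat and Boumal (2026). Here there may be no fixed point, no convergent subsequence and no gap in the spectrum.

Iteration (1.3) is also a preconditioned gradient eigensolver, with preconditioner $I-T$. The bounds of Knyazev and Neymeyr (2009) and Alimisis et al. (2024) for such methods depend on the condition number of the preconditioner, which is infinite when the sum is not closed. They guarantee the extreme eigenvalue only from a sufficiently good start. Ge et al. (2016) obtain global bounds by using inner loops.

Our proof has two parts. Along an orbit with $\lim\mu_n<\sigma_0$, all tangent vectors outside some closed hyperplane grow exponentially. On the other hand, analyticity and monotonicity force a random tangent vector at a random start to grow subexponentially. The first part adapts the logarithmic convexity method of Agmon and Nirenberg (1967). The second was suggested by the reparametrization method of Yomdin (1987), which Burguet (2020) used to bound Lyapunov exponents at typical points of compact manifolds. We do not use their theorems.

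## 2. Preliminaries.

Let $S$ be the closure of $S_1+\dots+S_k$ and $P$ the projection on it. We exclude the trivial case $\sigma_0=0$. On $S$ define

$$Q=PP_0P,\qquad B=I-T,\qquad M=B^{1/2}QB^{1/2}.$$

Then $\|Q\|=\sigma_0$ and $0\le M\le B\le I$. The operator $I-T$ vanishes on $S^\perp$ and takes its values in $S_1+\dots+S_k$.

Following Ritov, write $u=B^{1/2}x$. For $x\neq0$ put

$$\mu(x)=\frac{\langle x,Mx\rangle}{\langle x,Bx\rangle},\qquad H(x)=M-\mu(x)B,\qquad g(x)=H(x)x .$$

Then (1.3) becomes $x_{n+1}=x_n+\alpha_ng(x_n)$. Let $H_n=H(x_n)$ and $g_n=g(x_n)$, and put

$$h_n=\frac{\|g_n\|}{\|u_n\|},\qquad \Delta_n=\mu_{n+1}-\mu_n,\qquad \kappa_n=\sup_{\|y\|=1}\langle y,H_ny\rangle,\qquad t_n=\sum_{j<n}\alpha_j .$$

Let $D_n$ be the derivative of $x\mapsto x+\alpha_ng(x)$ at $x_n$, and let $D_{m,n}=D_{n-1}\cdots D_m$.

**Proposition 1.** Suppose $0<\alpha_n\le1/10$ and $x_0\ne0$.

i) $B$ is injective. The map $J(s_1,\dots,s_k)=B^{-1/2}\sum s_i$ is defined on $S_1\times\dots\times S_k$, has dense range in $S$, and satisfies $\|J(s_1,\dots,s_k)\|\le\sqrt k\sum\|s_i\|$. If the sum of the subspaces is closed, $B$ is invertible.

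ii) $\|H_n\|\le1$ and $h_n\le1$, and

$$\Delta_n=\frac{\alpha_n\langle g_n,(2I+\alpha_nH_n)g_n\rangle}{\langle u_{n+1},u_{n+1}\rangle}\ \ge\ \frac{\alpha_n(2-\alpha_n)}{(1+\alpha_n)^2}\,h_n^2\ \ge\ \alpha_nh_n^2 .\tag{2.1}$$

Consequently $\sum\alpha_nh_n^2\le1$ and $1\ge\kappa_0\ge\kappa_1\ge\dots\ge0$. The norms $\|x_n\|$ are nondecreasing and at most $2\|x_0\|$.

iii) $D_n=I+\alpha_n(H_n+E_n)$, where $E_ny=-2\langle g_n,y\rangle Bx_n/\|u_n\|^2$ and $\|E_n\|\le2h_n$. The operator $D_n$ is invertible, $\|D_n\|\le1.3$, and $D_nx_n=x_{n+1}$.

*Proof.* i) This estimate is familiar from the theory of subspace corrections (Xu and Zikatanov, 2002). For $v\in S$ let $v_0=v$ and $v_i=(I-P_i)v_{i-1}$. Then $\langle v,Bv\rangle=\sum\|v_i-v_{i-1}\|^2$ and $P_iv_i=0$, so

$$\|P_iv\|\le\|v-v_i\|\le\sqrt k\,\|B^{1/2}v\|.$$

Thus $B$ is injective. For $s\in S_i$ the functional $B^{1/2}v\mapsto\langle s,v\rangle$ has norm at most $\sqrt k\|s\|$, so $s=B^{1/2}x$ with $\|x\|\le\sqrt k\|s\|$. The range of $J$ contains the dense subspace $B^{1/2}S$. If the sum is closed, $B^{1/2}$ is onto.

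ii) The first two bounds follow from $\|Q-\mu_nI\|\le1$. Since $\langle g_n,x_n\rangle=0$, expanding $\langle x_{n+1},H_nx_{n+1}\rangle$ gives the identity in (2.1). The inequalities follow from $\|u_{n+1}-u_n\|\le\alpha_n\|u_n\|$. For the remaining claims use $H_{n+1}=H_n-\Delta_nB$, $\langle x_n,H_nx_n\rangle=0$ and

$$\|x_{n+1}\|^2=\|x_n\|^2+\alpha_n^2\|g_n\|^2\le(1+\alpha_n^2h_n^2)\|x_n\|^2.$$

iii) The gradient of $\mu$ at $x_n$ is $2g_n/\|u_n\|^2$. This gives the formula, from which $\|D_n-I\|\le3\alpha_n$ and $E_nx_n=0$. ∎

A Gaussian vector is called *nondegenerate* if its covariance operator is injective. Its mean is arbitrary.

When $\operatorname{tr}Q<\infty$ we also allow *white noise* $\theta=\sum\zeta_if_i$, where $(f_i)$ is an orthonormal basis of $S_0$ and the $\zeta_i$ are independent standard normal variables. The series for $P\theta$ then converges, and $x_0=B^{1/2}P\theta$ has covariance $M$. Note that $\operatorname{tr}Q\le\dim S_0$.

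## 3. Main results.

**Theorem 1.** Let $u_n$ follow (1.3), with a fixed sequence $0<\alpha_n\le1/10$ such that $\sum\alpha_n=\infty$.

i) Let $u_0=\sum_1^ks_i$, where $(s_1,\dots,s_k)$ is a nondegenerate Gaussian vector in $S_1\times\dots\times S_k$. Then $\mu_n\to\sigma_0$ almost surely.

ii) Let $u_0=(I-T)\theta$, where $\theta$ is a nondegenerate Gaussian vector in $S_0$. Suppose $\alpha_n\le a(n+1)^{-2/3}$. Then $\mu_n\to\sigma_0$ almost surely on the event

$$\langle\theta,(I-T)\theta\rangle\ge16a\|\theta\|^2 .\tag{3.1}$$

iii) There is an absolute constant $C$ with the following property. Suppose $\operatorname{tr}Q<\infty$ and $u_0=(I-T)\theta$ with $\theta$ white noise. Let $\varepsilon,\delta\in(0,1)$, $\alpha_n\equiv\varepsilon/16$, and

$$N\ge C\varepsilon^{-6}\{\delta^{-1}+\log(2+\operatorname{tr}Q)\}.$$

Then with probability at least $1-\delta$,

$$\mu_N\ge\Big\|P_0\sum_1^k s_i\Big\|^2-k\varepsilon\Big(\sum_1^k\|s_i\|\Big)^2\quad\text{for all }s_i\in S_i\text{ with }\Big\|\sum_1^k s_i\Big\|=1 .$$

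The left side of (3.1) is almost surely positive and is known after the first sweep. One may therefore take $\alpha_n=a(n+1)^{-2/3}$, with $a$ the largest power of $1/2$ satisfying (3.1). Only countably many step sequences occur, so $\mu_n\to\sigma_0$ with probability one.

If $\sigma_0$ is an isolated point of the spectrum of $Q$, then $\mu_n\to\sigma_0$ implies that the distance from $u_n/\|u_n\|$ to the optimal eigenspace tends to zero. In general the supremum in (1.1) need not be attained.

For (1.2) we work, as Ritov does, on $\Omega=\{u\in S:e(u)>0\}$, where

$$e(u)=2\|P_0u\|-\|u\|^2=1-\big\|u-P_0u/\|P_0u\|\big\|^2 .$$

Let $\sigma_e$ be the top of the essential spectrum of $Q$, with $\sigma_e=0$ if $Q$ is compact.

**Theorem 2.** Suppose $S_1+\dots+S_k$ is closed and $u_n$ follows (1.2) with $0<\alpha_*\le\alpha_n<1$. For $u_0$ in a dense $G_\delta$ subset of $\Omega$, one of the following holds:

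a) $e(u_n)\to\sigma_0$;

b) $e(u_n)\to\sigma_e>0$, and $Q$ has infinitely many eigenvalues above $\sigma_e$.

We do not know whether alternative (b) can be omitted.

Theorem 1 will follow from Lemmas 1–7. Of these, Theorem 2 needs only the first two. The letter $C$ denotes absolute constants.

**Lemma 1.** Let $H$ be bounded and self adjoint, $\alpha>0$, $I+\alpha H\ge0$, and $p=(I+\alpha H)q+\alpha f$. For every $\kappa\ge0$,

$$\langle p,(H-\kappa)p\rangle\ge(1+\alpha\kappa)^2\big\{\langle q,(H-\kappa)q\rangle-\alpha\langle f,(2I+\alpha H)^{-1}f\rangle\big\}.$$

*Proof.* Put $G=I+\alpha H$ and $\lambda=1+\alpha\kappa$. Expanding both sides shows that

$$\begin{aligned}&\langle p,(G-\lambda)p\rangle-\lambda^2\langle q,(G-\lambda)q\rangle+\lambda^2\alpha^2\langle f,(G+\lambda)^{-1}f\rangle\\&\qquad=\big\|(G+\lambda)^{-1/2}\{(G^2-\lambda^2)q+\alpha Gf\}\big\|^2 .\end{aligned}$$

Divide by $\alpha$ and use $(G+\lambda)^{-1}\le(G+I)^{-1}$. □

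In the next lemma $H_i$ and $E_i$ are arbitrary bounded operators, with $H_i$ self adjoint, and the $\alpha_i$ are arbitrary positive numbers.

**Lemma 2.** Suppose that $d_i\ge0$ and that, for all $\kappa\ge0$,

$$\langle y_{i+1},(H_{i+1}-\kappa)y_{i+1}\rangle\ge(1+\alpha_i\kappa)^2\langle y_i,(H_i-\kappa-d_i)y_i\rangle,\qquad i=0,1,\dots\tag{3.2}$$

If $\langle y_0,H_0y_0\rangle\ge3\kappa\|y_0\|^2$ and $\sum d_i\le\kappa$ for some $\kappa>0$, then

$$\langle y_i,(H_i-\kappa)y_i\rangle\ge\kappa\|y_0\|^2\prod_{j<i}(1+\alpha_j\kappa)^2 .\tag{3.3}$$

Condition (3.2) holds with $d_i=\alpha_i\|E_i\|^2+K^2\|H_{i+1}-H_i\|$ whenever

$$y_{i+1}=(I+\alpha_iH_i+\alpha_iE_i)y_i,\qquad I+\alpha_iH_i\ge0,\qquad \|y_{i+1}\|\le K\|y_i\|.$$

*Proof.* Let $W_i=\langle y_i,(H_i-\kappa-\sum_{j\ge i}d_j)y_i\rangle$. Then $W_0\ge\kappa\|y_0\|^2$, and (3.2) gives inductively $W_{i+1}\ge(1+\alpha_i\kappa)^2W_i\ge0$. This proves (3.3). The last assertion follows from Lemma 1 with $f=E_iy_i$. □

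We return to (1.3), with the step sizes of Theorem 1. Call $(p_n)$ an *adjoint sequence* if $p_n=D_n^*p_{n+1}$.

**Lemma 3.**

i) A sequence $y_{n+1}=D_ny_n$ satisfies (3.2) with $d_n=6\Delta_n$.

ii) An adjoint sequence satisfies, for all $\kappa\ge0$,

$$\langle p_n,(H_n-\kappa)p_n\rangle\ge(1+\alpha_n\kappa)^2\langle p_{n+1},(H_{n+1}-\kappa-d_n)p_{n+1}\rangle\tag{3.4}$$

with $d_n=4\alpha_n\Delta_n$.

iii) Suppose $u_0=(I-T)\theta$, $\alpha_j\le a(j+1)^{-2/3}$ for all $j$, and (3.1) holds. If $p_{n+1}\perp x_{n+1}$, then (3.4) holds with $d_n=0$.

*Proof.* i) Use Lemma 2 and Proposition 1, noting that $4\alpha_nh_n^2+1.3^2\Delta_n\le6\Delta_n$.

ii) Write $\alpha=\alpha_n$, $q=p_{n+1}$ and $\tilde q=B^{1/2}q$. We may assume $q\ne0$. Let $\chi=|\langle u_n,\tilde q\rangle|/(\|u_n\|\|\tilde q\|)$. We have

$$p_n=(I+\alpha H_n)q+\alpha f,\qquad f=-2\langle u_n,\tilde q\rangle g_n/\|u_n\|^2 .$$

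By (2.1),

$$\alpha\langle f,(2I+\alpha H_n)^{-1}f\rangle\le\frac{4\alpha h_n^2}{2-\alpha}\chi^2\|\tilde q\|^2\le\frac{4(1+\alpha)^2}{(2-\alpha)^2}\Delta_n\chi^2\|\tilde q\|^2\le(1+4\alpha)\Delta_n\chi^2\|\tilde q\|^2 .$$

The increase of $\mu_n$ almost cancels this loss, because

$$\langle q,H_nq\rangle=\langle q,H_{n+1}q\rangle+\Delta_n\|\tilde q\|^2.$$

Lemma 1 and $\|\tilde q\|\le\|q\|$ therefore give (3.4) with

$$d_n=\Delta_n\max\{0,(1+4\alpha)\chi^2-1\}\le4\alpha\Delta_n .\tag{3.5}$$

iii) We have $x_j=B^{1/2}z_j$, where $z_0=P\theta$ and $z_{j+1}=z_j+\alpha_j(Q-\mu_j)u_j$. Condition (3.1) gives $a\le1/16$ and $\|z_0\|\le\|x_0\|/(4\sqrt a)$. Let $\gamma=\|x_{n+1}\|/\|z_{n+1}\|$. Since $\|u_j\|\le\|x_j\|\le\|x_{n+1}\|$ for $j\le n$,

$$\gamma^{-1}\le\frac1{4\sqrt a}+t_{n+1}\le\frac1{4\sqrt a}+3a(n+1)^{1/3}\le0.3\,a^{-1/2}(n+1)^{1/3}.$$

Hence $\gamma^2\ge8\alpha$.

Since $\langle u_{n+1},z_{n+1}\rangle=\|x_{n+1}\|^2$, the cosine of the angle between $u_{n+1}$ and $z_{n+1}$ is at least $\gamma$. Also $\tilde q\perp z_{n+1}$. Using $\|u_{n+1}-u_n\|\le\alpha\|u_n\|$ we get

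$$\chi\le(1+\alpha)\sqrt{1-\gamma^2}+\alpha\le1-2\alpha .$$

The maximum in (3.5) is then zero. □

**Lemma 4.** If $\mu_\infty=\lim\mu_n<\sigma_0$, there are constants $K,c>0$ and an adjoint sequence with $p_0\ne0$ and $\|p_n\|\le Ke^{-ct_n}$. If the start and the steps are as in Lemma 3(iii), then also $\langle p_0,Mp_0\rangle>0$.

*Proof.* The range of $B^{1/2}$ is dense. Hence there are $\kappa\in(0,1]$ and an open ball $V$, with center $v$ and radius $r$, such that $0\notin V$ and

$$\langle y,H_ny\rangle\ge\langle y,(M-\mu_\infty B)y\rangle\ge27\kappa\|y\|^2\qquad(y\in V,\ n\ge0).$$

Choose $m$ with $6(\mu_\infty-\mu_m)\le\kappa$. For $n>m$ let $\Pi_n$ be the spectral projection of $H_n$ for $(9\kappa,\infty)$.

By Lemma 3(i) and Lemma 2 with $9\kappa$ in place of $\kappa$, we have $\Pi_nD_{m,n}y\ne0$ for $y\in V$. Thus $v$ has distance at least $r$ from the kernel of $\Pi_nD_{m,n}$. The orthogonal complement of this kernel is the closure of the range of $D_{m,n}^*\Pi_n$. We can therefore choose $q$ in the range of $\Pi_n$ so that the vectors $p_j^{(n)}=D_{j,n}^*q$, $m\le j\le n$, satisfy

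$$\|p_m^{(n)}\|=1,\qquad\langle p_m^{(n)},v\rangle\ge r/2 .$$

By Lemma 3(ii), Lemma 2 applies to these vectors in reverse order. Applied from time $n$ with $3\kappa$, it gives $\langle p_j^{(n)},H_jp_j^{(n)}\rangle\ge3\kappa\|p_j^{(n)}\|^2$. Applied again from time $j$ down to $m$ with $\kappa$, it gives

$$1\ge\kappa\|p_j^{(n)}\|^2e^{\kappa(t_j-t_m)} .$$

Let $n\to\infty$ along a diagonal subsequence and take weak limits. We obtain an adjoint sequence $(p_j)_{j\ge m}$ with the required decay and with $\langle p_m,v\rangle\ge r/2$. Extend it backwards. Then $p_0\ne0$, since each $D_j$ is invertible.

By Proposition 1(iii), $\langle p_n,x_n\rangle$ does not depend on $n$. It tends to zero, so it is zero. In the setting of Lemma 3(iii), inequality (3.4) with $\kappa=d_n=0$ shows that $\langle p_n,H_np_n\rangle$ is nonincreasing. Its limit is zero, so

$$\langle p_0,Mp_0\rangle\ge\mu_0\langle p_0,Bp_0\rangle.$$

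The right side is positive, because $\langle\theta,u_0\rangle>0$ implies $\mu_0>0$. □

We next bound tangent vectors from above. Complexify $S$, extending $\langle\cdot,\cdot\rangle$ bilinearly and using the Hermitian norm. The following is a form of the classical two constants theorem.

**Lemma 5.** There is an absolute $\vartheta\in(0,1)$ with the following property. Let $f$ be holomorphic on $|z|<r$, with values in a Hilbert space and $\|f\|\le K$. Suppose $\|f\|\le K'$, where $0<K'\le K$, on a subset of $[-r/2,r/2]$ of measure at least $r/2$. Then $\|f\|\le K'(K/K')^{1-\vartheta}$ on $|z|\le r/2$.

*Proof.* Take $r=1$. By continuity we may take the subset $F$ to be closed. The function

$$w(z)=\int_F\log\Big|\frac{1-tz}{z-t}\Big|\,dt$$

is continuous, harmonic in the disc off $F$, and zero on the unit circle. It is at most an absolute constant $C_1\ge1$, and at least $\frac12\log\frac54$ on $|z|\le1/2$. Apply the maximum principle to $\log\|f\|+C_1^{-1}w\log(K/K')$ on the disc with $F$ removed. □

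Consider a curve of starting points

$$x_0(z)=\bar x+\xi\cos z+\xi'\sin z,\qquad \bar x,\xi,\xi'\text{ real},\quad x_0(0)\ne0,\tag{3.6}$$

and its iterates $x_n(z)$. Quantities written without an argument refer to $z=0$. In particular, the derivative of $x_n(z)$ at $0$ is $D_{0,n}\xi'$.

Call $r\in(0,1]$ *admissible at time $j$* if $x_j(\cdot)$ extends holomorphically to $|z|<r$ and $\|x_j(z)-x_j\|\le\|u_j\|/10$ there. The radius

$$r_0=\min\Big\{1,\frac{\|u_0\|}{20(\|\xi\|+\|\xi'\|)}\Big\}$$

is admissible at time $0$. Put $\Lambda_n=\sum_{j<n}\alpha_j\kappa_j$.

**Lemma 6.** Let $r$ be admissible at time $j$, and let $l\ge j$.

i) On $|z|<r$ we have $\|g(x_j(z))\|\le3\|u_j\|$.

ii) Suppose $\|g(x_j(z))\|\le\Gamma_0\|u_j\|$ on $|z|<r$ and $\Gamma_0(t_l-t_j)e^{\Lambda_l-\Lambda_j}\le1/40$. Then $r/3$ is admissible at time $l$.

iii) In every case $r\exp\{-C(1+t_l-t_j)\}$ is admissible at time $l$.

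*Proof.* By homogeneity assume $\|u_j\|=1$, and write $y=x_j$.

i) If $\|x-y\|\le1/10$, then $\|B^{1/2}x\|\le1.1$ and $|\langle x,Bx\rangle|\ge0.79$. Hence $|\mu(x)|\le1.6$ and $\|g(x)\|\le3$.

ii) On the ball $\|x-y\|\le1/5$ we have $|\langle x,Bx\rangle|\ge0.56$, $|\langle x,By\rangle|\ge0.8$ and $\|H(x)\|\le4$. The identity

$$(\mu(x)-\mu(y))\langle x,By\rangle=\langle x-y,\,g(x)+g(y)\rangle$$

gives

$$|\mu(x)-\mu(y)|\le(\|g(x)\|+\|g(y)\|)/4 .\tag{3.7}$$

Suppose $x_+=x+\alpha g(x)$ is also in the ball. Then

$$g(x_+)=(I+\alpha H(x))g(x)-(\mu(x_+)-\mu(x))Bx_+ .$$

The identity in (2.1) is algebraic and holds for complex vectors. Therefore

$$\|g(x_+)\|\le\big\{\|I+\alpha H(x)\|+6\alpha\|g(x)\|\big\}\|g(x)\| .\tag{3.8}$$

Put $\Gamma=2\Gamma_0e^{\Lambda_l-\Lambda_j}$, so that $\Gamma(t_l-t_j)\le1/20$. We claim that for $j\le i\le l$ and $|z|<r$,

$$\|x_i(z)-x_j(z)\|\le\Gamma(t_i-t_j),\qquad\|g(x_i(z))\|\le\Gamma_0e^{\Lambda_i-\Lambda_j+7\Gamma(t_i-t_j)}\le\Gamma .$$

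Suppose this holds for some $i<l$. The first bound follows for $i+1$, and it keeps $x_{i+1}(z)$ in the ball. Two applications of (3.7) give $|\mu(x_i(z))-\mu_i|\le\Gamma$, and hence

$$\|I+\alpha_iH(x_i(z))\|\le1+\alpha_i(\kappa_i+\Gamma).$$

Now (3.8) gives the second bound for $i+1$.

It follows that $\|x_l(z)-x_l\|\le1/5$ and $\|u_l\|\ge19/20$. The Schwarz lemma shows that $r/3$ is admissible.

iii) By (i), one step gives $\|x_{j+1}(z)-x_{j+1}\|\le0.7$ and $\|u_{j+1}\|\ge0.9$. So $r/8$ is admissible at time $j+1$. By (i) and (ii), a run of steps of total length at most $1/200$ costs a factor $3$. Alternate maximal runs of this kind with single steps. Each complete pair advances $t$ by more than $1/200$. □

Define

$$h_j^*=\sup_{0<r\le1}\frac1{2r}\int_{-r}^rh_j(s)\,ds,\qquad Z=\sum_j\alpha_j(h_j^*)^2,$$

where $h_j(s)=0$ if $x_0(s)=0$.

**Lemma 7.**

i) For all $A\ge1$, $\omega\in(0,1]$ and $n$,

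$$\log\frac{\|D_{0,n}\xi'\|}{\|u_n\|}\le\log\frac1{r_0}+C\,\frac{\log(2+A+\log\omega^{-1})}{A}(\Lambda_n+\omega t_n)+Ce^{11A}\omega^{-3}(1+Z).\tag{3.9}$$

ii) Let $\xi,\xi'$ be independent centered Gaussian vectors with the same law, and suppose $\bar x+\xi\ne0$ almost surely. Then $\mathbb EZ\le C$, and almost surely

$$\limsup_{n\to\infty}t_n^{-1}\log\|D_{0,n}\xi'\|\le0 .\tag{3.10}$$

*Proof.* i) Divide $\{0,\dots,n-1\}$ into consecutive blocks on which $\sum\alpha_i(\kappa_i+\omega)$ lies in $[A,A+1]$, followed possibly by an incomplete block with a smaller sum. There are at most $(\Lambda_n+\omega t_n)/A$ complete blocks. On every block $\sum\alpha_i\le2A/\omega$, and on a complete block $\sum\alpha_i\ge1/2$.

Let $\nu=\omega e^{-5A}/1000$. Call a complete block *calm* if it contains an index $j$ with $h_j^*\le\nu$, and mark one such index. At most $2Z/\nu^2$ complete blocks are not calm.

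Suppose $r$ is admissible at a marked time $j$. On at least half of each interval centered at $0$ and contained in $(-r,r)$ we have $h_j(s)\le2\nu$, and so $\|g(x_j(s))\|\le3\nu\|u_j\|$. Start from Lemma 6(i) and apply Lemma 5 a total of $b$ times. This gives

$$\|g(x_j(z))\|\le3\nu\cdot\nu^{-(1-\vartheta)^b}\|u_j\|\qquad(|z|<2^{-b}r).$$

For some $b\le C\log(2+A+\log\omega^{-1})$ the right side is at most $9\nu\|u_j\|$. Since $9\nu(4A/\omega)e^{4A}\le1/40$, Lemma 6(ii) shows that $2^{-b}r/3$ is admissible at every time up to the end of the next block.

From each marked time, move in this way to the mark in the next block if there is one. Otherwise move to the end of that block, or to $n$ if there is no next block. Cross the remaining stretches by Lemma 6(iii), one block at a time. They lie in the first block or in blocks that follow a complete block which is not calm. There are at most $1+2Z/\nu^2$ of them, and each adds at most $CA/\omega$ to $\log(1/r)$.

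We obtain a radius $r_n$, admissible at time $n$, for which $\log(1/r_n)$ is bounded by the right side of (3.9). Cauchy's estimate gives $\|D_{0,n}\xi'\|\le\|u_n\|/r_n$.

ii) The process (3.6) is stationary and $2\pi$-periodic on the real line. The Hardy–Littlewood maximal operator is bounded on $L^2$ of the circle. Averaging over translations therefore gives $\mathbb E(h_j^*)^2\le C\,\mathbb Eh_j^2$, and Proposition 1(ii) gives $\mathbb EZ\le C$.

In (3.9) take $\omega=1$, and use $\Lambda_n\le t_n$ and $\|u_n\|\le2\|x_0\|$. When $Z<\infty$, the upper limit in (3.10) is at most $CA^{-1}\log(2+A)$. Let $A\to\infty$. □

*Proof of Theorem 1(i) and (ii).* In case (i), $x_0=J(s_1,\dots,s_k)$. In case (ii), $x_0=B^{1/2}P\theta$. In both cases $x_0\ne0$ almost surely. Write $x_0=\bar x+\xi$ with $\xi$ centered, and let $\xi'$ be an independent copy of $\xi$. By Lemma 7(ii) and Fubini's theorem, almost every $x_0$ is such that (3.10) holds for almost every $\xi'$.

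Fix such a start, satisfying (3.1) in case (ii), and suppose $\mu_\infty<\sigma_0$. For the sequence of Lemma 4,

$$\langle p_0,\xi'\rangle=\langle p_n,D_{0,n}\xi'\rangle\longrightarrow0 .$$

Hence $\langle p_0,\xi'\rangle=0$ for almost every $\xi'$.

In case (i), nondegeneracy gives $J^*p_0=0$. This is impossible, because $J$ has dense range. In case (ii), nondegeneracy gives $P_0B^{1/2}p_0=0$, that is, $\langle p_0,Mp_0\rangle=0$. This contradicts Lemma 4. □

*Proof of Theorem 1(iii).* If $\|\sum s_i\|=1$ and $y=J(s_1,\dots,s_k)$, then

$$\Big\|P_0\sum s_i\Big\|^2-\mu_N=\langle y,H_Ny\rangle\le k\kappa_N\Big(\sum\|s_i\|\Big)^2 .$$

It thus suffices to show that $\mathbb P(\kappa_N>\varepsilon)\le\delta$. Since $\kappa_N\le\|M\|$, we may assume $\|M\|>\varepsilon$. Put $\alpha=\varepsilon/16$, and use (3.6) with $\bar x=0$ and independent $\xi,\xi'$ of covariance $M$.

Suppose $\kappa_N>\varepsilon$. For each $1\le n\le N$ choose, measurably in $\xi$, a unit vector $q_n$ with $\langle q_n,H_nq_n\rangle\ge3\kappa_n/4$. Put $p=D_{0,n}^*q_n$. In (3.4) we have $\sum d_j\le4\alpha\le\kappa_n/4$. Lemma 2, in reverse order, gives

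$$\langle p,Mp\rangle\ge\langle p,H_0p\rangle\ge(\varepsilon/4)e^{\kappa_nt_n/4}.$$

Given $\xi$, the variable $\langle q_n,D_{0,n}\xi'\rangle=\langle p,\xi'\rangle$ is centered normal with variance $\langle p,Mp\rangle$. Outside an event of probability $\delta/4$, therefore, $\kappa_N>\varepsilon$ implies

$$\|D_{0,n}\xi'\|\ge\frac{\delta\sqrt\varepsilon}{CN}\,e^{\kappa_nt_n/8},\qquad1\le n\le N.\tag{3.11}$$

Each of the following also holds outside an event of probability $\delta/4$:

$$Z\le C/\delta,\qquad\|\xi\|^2+\|\xi'\|^2\le8\operatorname{tr}Q/\delta,\qquad\|u_0\|\ge\varepsilon\delta/C .$$

The first two follow from Markov's inequality. For the third, use $\|u_0\|\ge\|M^{1/2}\xi\|$ and consider the component along a top eigenvector of $M$.

Exclude these four events, and suppose $\kappa_N>\varepsilon$. Apply (3.9) with $\omega=\varepsilon$ and $A=A_0+\frac1{22}\log\varepsilon^{-1}$. Then $\omega t_n\le\Lambda_n$, and the coefficient of $\Lambda_n$ is at most $CA^{-1}\log(25A)$. If the absolute constant $A_0$ is large enough, comparison with (3.11) gives

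$$n\alpha\kappa_n\le L+\Lambda_n/3\quad(1\le n\le N),\qquad L=C\Big\{\log\frac{N(2+\operatorname{tr}Q)}{\varepsilon\delta}+\frac{\varepsilon^{-7/2}}{\delta}\Big\}.$$

Put $Y_n=L+\Lambda_n/3$ and $n_1=\lceil L/\alpha\rceil$. Then $Y_{n+1}\le(1+\frac1{3n})Y_n$ for $1\le n\le N$, and $Y_{n_1}\le2L$. If $N\ge n_1$, it follows that

$$\varepsilon N\alpha\le Y_N\le CL(N\alpha/L)^{1/3}.$$

Hence $N\le C\varepsilon^{-5/2}L$, and this also holds if $N<n_1$. Absorbing the term $\log N$ in $L$, we get

$$N\le C\varepsilon^{-6}\{\delta^{-1}+\log(2+\operatorname{tr}Q)\}.$$

Taking a larger constant in the theorem completes the proof. □

*Proof of Theorem 2.* Now $B$ is invertible. In the variable $x=B^{-1/2}u$, iteration (1.2) reads

$$x_{n+1}=x_n+\alpha_nv(x_n),\qquad v(x)=(M/\rho-B)x,\qquad\rho=\langle x,Mx\rangle^{1/2}.$$

Write $e_n=e(u_n)$ and $v_n=v(x_n)$. Convexity of $\rho$ and direct calculation give

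$$e_{n+1}-e_n\ge\alpha_n\|v_n\|^2,\qquad e_n-\rho_n=\langle x_n,v_n\rangle,\qquad e_n\le\sigma_0 .\tag{3.12}$$

Thus $\Omega$ is invariant and $e_\infty=\lim e_n>0$ exists. On $\Omega$ we have $\|u\|\le2$ and $\rho\ge e/2$. The derivative of $v$ is

$$N(x)=M/\rho-B-\rho^{-3}\,Mx\otimes Mx\ \ge\ -I .$$

As in Ritov's Lemma 5, each step has an invertible derivative and so is an open map.

Let $U\subset\Omega$ be open and nonempty, and let $\sigma=\sup_Ue_\infty$. We shall exclude two cases:

1. $\sigma<\sigma_e$.
2. The spectral subspace of $Q$ for $(\sigma,\infty)$ has finite dimension $\ell\ge1$.

It will follow that either $\sigma=\sigma_0$, or $\sigma=\sigma_e>0$ with infinitely many eigenvalues above it. The function $e_\infty$ is a pointwise limit of continuous functions, so its points of continuity form a dense $G_\delta$. Shrinking $U$ to such a point then proves the theorem.

Fix $0<\eta<\sigma/2$. For some $m$, the open set $\{u_0\in U:e_m>\sigma-\eta\}$ is nonempty. Its image at time $m$ contains an open ball $V$ in the variable $x$. Count time from $m$. Every orbit from $V$ then satisfies $\sigma-\eta<e_n\le\sigma$, and (3.12) gives

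$$\sum\alpha_n\|v_n\|^2\le\eta,\qquad\|v_n\|+|\rho_n-\sigma|\le K\sqrt\eta,\qquad\|x_n\|\le K .\tag{3.13}$$

Here and below $K$ denotes constants independent of $\eta$ and of the orbit. Put $H=M/\sigma-B=B^{1/2}(Q/\sigma-I)B^{1/2}$.

*Case 1.* There are $\kappa>0$ and an infinite dimensional subspace $Y$ on which $\langle y,Hy\rangle\ge3\kappa\|y\|^2$. For an orbit from $V$ let

$$\Phi_n=\{I+\alpha_{n-1}(M/\rho_{n-1}-B)\}\cdots\{I+\alpha_0(M/\rho_0-B)\},$$

so that $x_n=\Phi_nx_0$. Apply Lemma 2 with $H_n=M/e_n-B\ge H$ and $E_n=(\rho_n^{-1}-e_n^{-1})M$. By (3.12) and (3.13), $\sum d_n\le K\eta$. For small $\eta$ we obtain, for every orbit from $V$,

$$K\|\Phi_ny\|^2\ge\kappa(1+\alpha_*\kappa)^{2n}\|y\|^2\qquad(y\in Y).\tag{3.14}$$

Let $V$ have center $x$ and radius $r$. Given $n$, choose $y\in Y$ of norm $r/2$ that is orthogonal to $Wx$ for every product $W$ of at most $2n$ factors $B$ or $M$, including $W=I$. These are finitely many conditions.

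For the orbit from $x+y$ we then have $\langle\Phi_nx,\Phi_ny\rangle=0$, whatever the values $\rho_j$ are. Hence $\|\Phi_ny\|\le\|x_n\|\le K$. For large $n$ this contradicts (3.14).

*Case 2.* Now $H\le0$ on a subspace of codimension $\ell$, and $\langle y,Hy\rangle\ge c\|y\|^2$ with $c>0$ on a subspace $Y$ of dimension $\ell$. Fix an orbit from $V$ and put $N_n=N(x_n)$. By (3.13), $N_n\le H+K\sqrt\eta\,I$.

For $y\in Y$, the vector $y'=y-\rho_n^{-2}\langle Mx_n,y\rangle x_n$ satisfies $\langle Mx_n,y'\rangle=0$. Consequently

$$\langle y',N_ny'\rangle\ge(c-K\sqrt\eta)\|y\|^2,\qquad\|y'\|\le K\|y\|.$$

By the minimax principle there is $b>0$, independent of small $\eta$, such that $N_n$ has $\ell$ eigenvalues in $[2b,K]$ and the rest of its spectrum in $[-1,b]$. Let $\Pi_n$ be the spectral projection for these $\ell$ eigenvalues. Since $\|N_{n+1}-N_n\|\le K\sqrt\eta$, the contour integral formula for $\Pi_n$ gives $\|\Pi_{n+1}-\Pi_n\|\le K\sqrt\eta$.

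Consider a second orbit $x_n+y_n$ from $V$. While $y_n$ is small,

$$y_{n+1}=(I+\alpha_nN_n)y_n+O(\|y_n\|^2).$$

The linear part expands the range of $\Pi_n$ by at least $1+2\alpha_nb$. On the orthogonal complement it has norm at most $1+\alpha_nb$. Since $\alpha_n\ge\alpha_*$, we may choose first $r_1>0$ and then $\eta$ so small that the following holds. If

$$\|y_n\|\le r_1\quad\text{and}\quad\|\Pi_ny_n\|\ge\|(I-\Pi_n)y_n\|,$$

then the second inequality persists at time $n+1$, and $\|\Pi_{n+1}y_{n+1}\|\ge(1+\alpha_*b)\|\Pi_ny_n\|$.

Take $y_0\ne0$ small and in the range of $\Pi_0$. There is a first $n$ with $\|y_{n+1}\|>r_1$. By (3.13), $\|y_n\|\ge r_1/2$ if $\eta$ is small. If $r_1$ was chosen small enough,

$$\|v(x_n+y_n)-v(x_n)\|\ge\sqrt2\,b\|y_n\|-K\|y_n\|^2\ge br_1/2 .$$

By (3.13) the left side is at most $K\sqrt\eta$. This is a contradiction for small $\eta$. □
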